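# A Bell Experiment That Certifies Quantum Mechanics as an Optimal Theory of Its Data, Assuming No-Signalling and Free Settings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probabilistic theory is optimal for a stream of observations if no computable rival can outdo it by more than a constant factor when gambling on the stream. Pednault, who proposed this criterion, asked whether quantum mechanics might be the best theory only because our theories must be computable. This paper constructs a two-laboratory Bell experiment for which the answer is no, assuming that the settings are free and that the laboratories do not signal within a round. The devices may have arbitrary memory. Each round includes a check that ideal quantum devices always pass. Almost surely, either the check fails infinitely often, or the quantum theory of the entire raw record, with a vanishing reserve for failures, is optimal even against rivals holding arbitrary noncomputable information fixed in advance.

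The main tool is a rigidity theorem. For a test on $k+m$ entangled pairs, every no-signalling strategy that fails with probability $\varepsilon$ is within average variation distance $320\varepsilon+50(25/26)^m$ of the quantum strategy, whatever the value of $k$. Conversely, optimality cannot be certified in this way by any fixed sequence of two-laboratory tests with boundedly many outcomes and nonvanishing randomness per round. This includes the chained Bell tests of Colbeck and Renner.

## 1. INTRODUCTION

Most work on inductive inference concerns how to find a good theory. A different problem is to establish that a theory already in hand cannot be improved. Pednault [1988] compared theories by letting them gamble on an infinite stream of observations, and accepted a theory if it keeps within a constant factor of every computable competitor. He observed that success in this sense leaves a basic question open. The stream might be predictable by a rule that no machine can follow, in which case its randomness would reflect only our limitations. He closed by asking whether this is the situation with quantum mechanics.

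Some physical assumption is needed to answer the question, since every stream is predicted perfectly by a copy of itself. We use the two assumptions customary in the study of Bell experiments. The measurement settings are drawn independently of any hidden information. Given that information, the outcome probabilities in one laboratory do not depend on the setting in the other.

The closest earlier result is due to Colbeck and Renner [2011], who build on Barrett, Kent and Pironio [2006]; see Del Santo and Gisin [2026] for a recent review. They show that additional information cannot improve on the quantum predictions, provided that the quantum statistics hold on average over that information. A record of observations, however, never verifies probabilities exactly. Their argument rests on chained Bell tests, whose sensitivity falls as their accuracy rises. A chain with $N$ settings per laboratory bounds the bias of an outcome by $O(1/N)$, but a device with predetermined outcomes need fail only with probability $1/(2N)$. A device whose behavior changes over time can exploit this gap.

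Other results allow such devices, but certify less than the whole record. They certify a quantity of entropy [Pironio *et al.* 2010] or one randomly chosen outcome [Barrett, Colbeck and Kent 2012]. Dhara, de la Torre and Acín [2014] certify one function of the outcomes, which approaches a fair bit as the number of laboratories grows. Gambling has also been used to refute local hidden variables [Nomura, Yamagata and Fujiwara 2026]. None of these results prevents a no-signalling theory from outdoing quantum mechanics without bound on the raw data.

This paper presents an experiment that does prevent it. Each round uses $k+m$ entangled pairs of qubits, produces more than $k$ outcome bits, and includes a consistency check that ideal quantum devices always pass. Theorem 1 shows that if a no-signalling strategy fails the check with probability $\varepsilon$, then its variation distance $\Delta$ from the quantum strategy, averaged over the settings, satisfies

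$$\varepsilon\;\le\;\Delta\;\le\;320\,\varepsilon+50\,(25/26)^m. \tag{1}$$

The coefficient of $\varepsilon$ depends on neither the length of the outcome nor the accuracy sought. Robustness independent of size is known for strategies assumed to be quantum [Natarajan and Vidick 2017]. To my knowledge, it has not been obtained for all no-signalling strategies.

Theorems 2 and 3 carry Equation 1 over to an infinite run. Under the two assumptions above, if the check fails only finitely often, then quantum mechanics (with a vanishing reserve for failures) is almost surely optimal relative to any oracle fixed in advance. If failures persist, a gambler with bounded stakes gains, with high probability, a number of bits at most linear in the number of failures. Theorem 4 shows that the constant-factor conclusion is false for every fixed sequence of two-laboratory tests with boundedly many outcomes and nonvanishing randomness per round.

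## 2. JUDGING THEORIES OF A BELL EXPERIMENT

In a *Bell test*, a referee draws a pair $x$ of settings from a known distribution $\pi$ on a finite set and gives one setting to each of two laboratories. Each laboratory returns one of finitely many outcomes. We write $o$ for the pair of outcomes and consider only those $x$ with $\pi(x)>0$.

A *box* is a family of distributions $P(o\mid x)$. It is *no-signalling* if the marginal distribution of each laboratory's outcome depends only on its own setting. It is *quantum* if it is obtained by local projective measurements on a shared unit vector. Mixed states and general measurements reduce to this case by purification and dilation. Quantum boxes are no-signalling.

An *experiment* is a fixed sequence of Bell tests, with setting distributions $\pi_1,\pi_2,\ldots$. The result of round $t$ is $z_t=(x_t,o_t)$, and the infinite sequence of results is the *record*. We write $z^N=z_1\cdots z_N$.

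A *gambling function* $p$ assigns to every history $h=z^{t-1}$ a probability distribution $p(\cdot\mid h)$ on the next result. This distribution says how the gambler's capital is divided. Up to a factor determined by the odds, which is the same for all gamblers, the capital after $N$ rounds is

$$p(z^N)=\prod_{t\le N}p(z_t\mid z^{t-1}).$$

An *oracle* $H$ is an arbitrary infinite binary sequence. A gambling function is *$H$-computable* if a program with access to $H$ can approximate its conditional probabilities to any requested accuracy.

**Definition 1.** A gambling function $p$ is *$H$-optimal* on a record if, for every $H$-computable gambling function $q$,

$$\exists C>0\quad\forall N\quad p(z^N)\ge C\,q(z^N). \tag{2}$$

It is *optimal* if this holds for every computable $q$.

Optimality is Condition 7 of Pednault [1988], with bets settled once per round instead of once per bit. The oracle removes the limitation to computable rivals.

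**Definition 2.** A gambling function $T$ is an *admissible theory* if, for every history $h$ preceding round $t$,

$$T(x,o\mid h)=\pi_t(x)\,P_h(o\mid x) \tag{3}$$

for some no-signalling box $P_h$.

The first factor expresses freedom of the settings. The second may depend on the entire history in any way, computable or not. The laboratories may therefore communicate between rounds.

In a hidden-variable model obeying our two assumptions, each value of the hidden variable gives an admissible theory. Hidden variables that evolve by chance between rounds are included, since the random numbers governing their evolution can be drawn at the start.

## 3. TESTING A SINGLE ROUND

The test asks one laboratory for a measurement and the other for a refinement of it. In spirit, the analysis is a finite and robust counterpart of Gleason's theorem [1957], in which consistency between measurements restricts their probabilities. The use of entanglement to enforce such consistency goes back to Heywood and Redhead [1983].

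A *Pauli observable* on $n$ qubits is a tensor product of $n$ matrices from $\{I,X,Y,Z\}$, with a sign $\pm$. A *stabilizer group of rank $j$* is a group generated by $j$ commuting Pauli observables, no nonempty subproduct of which is $\pm I$. Let $\mathcal S_j$ be the set of these groups.

We use one standard fact [Gottesman 1997]. Any two such ordered lists of $j$ generators are conjugate, signs included, under the Clifford group. Consequently, a Clifford-invariant way of choosing a group, a nested pair of groups of given ranks, or a group with a given number of further generators produces the uniform distribution.

A *setting of rank $j$* is a member of $\mathcal S_j$ with its signs erased. Its *outcomes* are the $2^j$ groups $S\in\mathcal S_j$ from which it arises. The operators $\Pi_S=2^{-j}\sum_{\sigma\in S}\sigma$ belonging to these outcomes form a projective measurement, and each has trace $2^{n-j}$.

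**Definition 3.** Let $k\ge0$, $m\ge2$, $n=k+m$, and $\theta=25/26$. In the test $G(k,m)$, the referee chooses a level $j\in\{k,\ldots,n-1\}$ with probability

$$w_j=\frac{\theta^{\,j-k}}{1+\theta+\cdots+\theta^{m-1}},$$

and then a uniformly random pair of settings $U\subset V$ of ranks $j$ and $j+1$. The first laboratory receives the setting of even rank, and the second receives the setting of odd rank. A *violation* occurs if the outcome returned for $U$ is not a subgroup of the outcome returned for $V$.

In the quantum strategy, the laboratories share $n$ maximally entangled pairs. The first measures the projectors $\Pi_S$ of its setting. The second measures the transposes of the projectors of its setting. Outcomes $S$ of $U$ and $S'$ of $V$ then occur with probability $2^{-n}\operatorname{tr}(\Pi_S\Pi_{S'})$, which is $2^{-(j+1)}$ if $S\subset S'$ and zero otherwise. Call this box $Q$.

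**Theorem 1.** Let $P$ be any no-signalling box for $G(k,m)$, let $\varepsilon$ be its probability of a violation, and put

$$\Delta=\frac12\sum_{x,o}\pi(x)\,\bigl|P(o\mid x)-Q(o\mid x)\bigr|.$$

Then $\varepsilon\le\Delta\le320\,\varepsilon+50\,\theta^m$.

The idea of the proof is that any bias present at one level must be larger by a factor of $7/6$ two levels higher, unless violations occur. Since bias cannot exceed 1, it must be small at the levels that are usually tested. We first fix notation.

Because $P$ is no-signalling, each setting $V$ of rank between $k$ and $n$ has a well-defined outcome distribution $p_V$. For an outcome $S$ of a setting $V$ of rank $j$, put

$$f(S)=2^j\,p_V(S).$$

Thus $f\ge0$, and $f$ has mean 1 on each $\mathcal S_j$. If the setting of a group $R$ is contained in $V$, let $f_V(R)$ be the average of $f$ over those outcomes of $V$ that contain $R$.

For $k\le j<n$, let $(S,\tau)$ be uniformly distributed over pairs in which $S\in\mathcal S_j$ and $\tau$ is a Pauli observable with $\langle S,\tau\rangle\in\mathcal S_{j+1}$. Let $V$ be the setting of $\langle S,\tau\rangle$. Define

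$$c(S,\tau)=\frac{f(\langle S,\tau\rangle)-f(\langle S,-\tau\rangle)}2,\qquad b_j=\mathbf E\,|c(S,\tau)|,\qquad r_j=\mathbf E\,|f_V(S)-f(S)|.$$

Here $b_j$ measures the bias of one additional outcome bit, and $r_j$ measures inconsistency. Let $\varepsilon_j$ be the probability of a violation at level $j$, so that $\varepsilon=\sum_j w_j\varepsilon_j$. Then

$$b_j\le1,\qquad r_j\le2\varepsilon_j,\qquad \mathbf E\,|f(\langle S,\tau\rangle)-f(S)|\le b_j+r_j. \tag{4}$$

The first inequality follows from $f\ge0$ and $\mathbf Ef=1$. For the second, $r_j$ is the average $\ell_1$ distance between $p_U$ and the distribution that $p_V$ induces on the outcomes of $U$. The box couples these two distributions, and they disagree under this coupling exactly when there is a violation. The third follows from $f(\langle S,\tau\rangle)=f_V(S)+c(S,\tau)$.

The first lemma bounds the deviation of a whole outcome by the deviation in one step. Its proof follows the local-to-global method for random walks [Kaufman and Oppenheim 2020; Alev and Lau 2020].

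**Lemma 1.** Let $1\le j\le n$, and let $R\subset S$ be a uniformly random pair of groups of ranks $j-1$ and $j$. For any real functions $g$ on $\mathcal S_j$ and $g'$ on $\mathcal S_{j-1}$,

$$\mathbf E\,|g(S)-\mathbf Eg|\le6\,\mathbf E\,|g(S)-g'(R)|.$$

*Proof.* The *down-up walk* on $\mathcal S_j$ passes to a random subgroup of rank $j-1$ and then to a random group of rank $j$ containing it. The *up-down walk* passes through rank $j+1$ instead. Let $\mu_j$ be the spectral gap of the down-up walk on $\mathcal S_j$. Since $\mathcal S_0$ has one element, $\mu_1=1$.

Let $1\le j<n$, and let $A$ be the averaging operator from functions on $\mathcal S_{j+1}$ to functions on $\mathcal S_j$. The down-up walk on $\mathcal S_{j+1}$ is $A^*A$, and the up-down walk on $\mathcal S_j$ is $AA^*$. Both therefore have gap $\mu_{j+1}$.

An up-down step from $S$ to $S'$ stays in place with probability $1/(2^{j+1}-1)$. Otherwise $R=S\cap S'$ is uniform in $\mathcal S_{j-1}$. Fix $R$, taking $R=\langle Z_1,\ldots,Z_{j-1}\rangle$ by symmetry. The groups of rank $j$ containing $R$ correspond to the Pauli observables other than $\pm I$ on the remaining $d=n-j+1\ge2$ qubits. Given $R$, the pair $(S,S')$ is a uniformly random edge of the graph that joins $\sigma$ to $\tau$ when they commute and $\tau\ne\pm\sigma$.

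The walk on this graph annihilates functions that are odd under a change of sign. On even functions it acts as the walk on the nonzero vectors of $\mathbb F_2^{2d}$ with adjacency matrix $(J+W)/2-I$. Here $J$ is the all-ones matrix, and $W$ has entry $+1$ for commuting pairs and $-1$ for anticommuting pairs. The degree is $2^{2d-1}-2$. Since $W$ is a submatrix of a Hadamard matrix of order $4^d$, we have $\|W\|\le2^d$. Every nontrivial eigenvalue of the walk is thus at most

$$\frac{2^{d-1}-1}{2^{2d-1}-2}=\frac1{2^d+2}.$$

Given $R$, the mean of $(g(S)-g(S'))^2$ along an edge is therefore at least $1-1/(2^d+2)$ times its mean for two independent groups containing $R$. Averaging the latter over $R$ gives the corresponding mean for a down-up step. Hence

$$\mu_{j+1}\ge\frac{2^{j+1}-2}{2^{j+1}-1}\cdot\frac{2^d+1}{2^d+2}\cdot\mu_j .$$

The first factors telescope to $1/2$ over all $j\ge1$, and the second to $2/3$ over all $d\ge2$. So $\mu_j\ge1/3$ for every $j\le n$.

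Apply this gap to the indicator of $\{g>y\}$ and integrate over $y$. We find that $\mathbf E|g(S)-g(S')|$ for independent $S,S'$ is at most three times its value for a down-up step. The former is at least $\mathbf E|g(S)-\mathbf Eg|$. The latter is at most $2\,\mathbf E|g(S)-g'(R)|$, by the triangle inequality through the intermediate group. ∎

The second lemma shows that bias grows. It uses the square of Mermin [1990] and Peres [1990]:

$$\begin{array}{ccc} X\otimes I& I\otimes X& X\otimes X\\ I\otimes Z& Z\otimes I& Z\otimes Z\\ X\otimes Z& Z\otimes X& Y\otimes Y\end{array} \tag{5}$$

The entries in each of its six lines (rows and columns) commute. Their product is $-I$ in the last column and $I$ in the other five lines.

**Lemma 2.** For $k\le j\le n-3$,

$$\tfrac76\,b_j\le b_{j+2}+2(r_{j+1}+r_{j+2}).$$

*Proof.* Choose $(S,\tau,\sigma,\rho)$ uniformly, subject to $S\in\mathcal S_j$ and $\langle S,\tau,\sigma,\rho\rangle\in\mathcal S_{j+3}$. Let $V$ be the setting of the larger group. For $u,v\in\{\pm1\}$, put

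$$F(u,v)=c(\langle S,u\sigma,v\rho\rangle,\tau),$$

so that $\mathbf E|F(u,v)|=b_{j+2}$. Let $\tau_1,\ldots,\tau_4$ denote $\tau,\ \tau\sigma,\ \tau\rho,\ \tau\sigma\rho$, and let $\chi_1,\ldots,\chi_4$ denote the functions $1,\ u,\ v,\ uv$. For $y=\pm1$, the outcome $\langle S,u\sigma,v\rho,y\tau\rangle$ contains $y\chi_i(u,v)\tau_i$. Therefore

$$\hat c_i\stackrel{\text{def}}=\frac14\sum_{u,v}\chi_i(u,v)F(u,v)=\frac{f_V(\langle S,\tau_i\rangle)-f_V(\langle S,-\tau_i\rangle)}2 .$$

For $R=\langle S,\pm\tau_i\rangle$, insert a uniformly random setting of rank $j+2$ between the setting of $R$ and $V$. The triangle inequality gives $\mathbf E|f_V(R)-f(R)|\le r_{j+1}+r_{j+2}$. Hence

$$\mathbf E\,|\hat c_i-c(S,\tau_i)|\le r_{j+1}+r_{j+2}. \tag{6}$$

For each $S$, let $s(\tau)\in\{\pm1\}$ be the sign of $c(S,\tau)$, with ties resolved so that $s(-\tau)=-s(\tau)$. Put $\omega=2$ if $s(\tau_1)s(\tau_2)s(\tau_3)s(\tau_4)=-1$, and $\omega=1$ otherwise.

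The sum $\Phi(u,v)=\sum_i s(\tau_i)\chi_i(u,v)$ has four terms equal to $\pm1$. When $\omega=2$ their product is $-1$, so $|\Phi|=2$. In every case, then, $|\omega\Phi|\le4$. It follows that

$$\frac\omega4\sum_i s(\tau_i)\hat c_i=\frac14\sum_{u,v}\frac{\omega\,\Phi(u,v)}4F(u,v)\le\frac14\sum_{u,v}|F(u,v)|.$$

Take expectations and apply Equation 6 to obtain

$$\mathbf E\Bigl[\frac\omega4\sum_i|c(S,\tau_i)|\Bigr]\le b_{j+2}+2(r_{j+1}+r_{j+2}). \tag{7}$$

Replacing $\tau$ by $\tau_i$ preserves the distribution of $(S,\tau,\sigma,\rho)$ and leaves $\omega$ unchanged. The left side of Equation 7 therefore equals $\mathbf E[\omega\,|c(S,\tau)|]$. It remains to show that, for every fixed $(S,\tau)$, we have $\omega=2$ with probability at least $1/6$.

By symmetry, take $S=\langle Z_1,\ldots,Z_j\rangle$ and $\tau=Z_{j+1}$. Define $\phi(\sigma)=s(\tau)s(\tau\sigma)$. This function is odd in $\sigma$, and $\omega=1$ exactly when

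$$\phi(\sigma)\,\phi(\rho)\,\phi(\sigma\rho)=1 .$$

Place the square (5) on qubits $j+2$ and $j+3$, and conjugate it by a uniformly random Clifford operation fixing $Z_1,\ldots,Z_{j+1}$. The first two entries of each line are then distributed as $(\sigma,\rho)$ given $(S,\tau)$.

Suppose that $\omega=1$ for all six of these pairs. Since $\phi$ is odd, the product of $\phi$ along each line equals the sign of that line's operator product. Multiplying over the six lines gives $-1$. But each entry occurs twice, so the same product is $+1$. At least one of the six lines must therefore have $\omega=2$, and the required probability is at least $1/6$. ∎

*Proof of Theorem 1.* The lower bound holds because $Q$ never produces a violation.

For the upper bound, let $\beta=\sum_jw_jb_j$. Multiply the inequality of Lemma 2 by $w_j$ and sum over $j\le n-3$. Use Equation 4, the bound $\theta^{-1}\le\theta^{-2}\le13/12$, and $b_j\le1$ for the last two levels. This gives

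$$\tfrac76\,\beta\le\tfrac{13}{12}\,\beta+8\cdot\tfrac{13}{12}\,\varepsilon+\tfrac76\,(w_{n-2}+w_{n-1}).$$

Since $w_{n-2}+w_{n-1}\le\theta^{m-2}$, we obtain $\beta\le104\,\varepsilon+16\,\theta^m$.

Now fix settings $U\subset V$, and replace the outcome returned for $U$ by the one consistent with the outcome returned for $V$. This changes the pair only when there is a violation. The variation distance of the modified pair from $Q$ equals that of $p_V$ from the uniform distribution. By Lemma 1 and Equation 4, the average distance at level $j$ is at most

$$\varepsilon_j+\tfrac12\,\mathbf E_{S'\in\mathcal S_{j+1}}|f(S')-1|\;\le\;\varepsilon_j+3(b_j+r_j)\;\le\;7\varepsilon_j+3b_j .$$

Averaging over $j$ yields $\Delta\le7\varepsilon+3\beta\le319\,\varepsilon+48\,\theta^m$. ∎

## 4. GAMBLING ON THE INFINITE RECORD

Let $\mathcal E$ be the experiment whose round $t$ is $G(k_t,m_t)$, where

$$m_t=2+\lceil40\log_2t\rceil$$

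and $k_t$ is any computable sequence of nonnegative integers. Since $\theta^{40}<1/4$, we have $\theta^{m_t}\le t^{-2}$. With $k_t=0$, round $t$ uses $O(\log t)$ entangled pairs. With $k_t=t$, it yields asymptotically one outcome bit per pair.

A gambler who followed the quantum box $Q_t$ exactly would be ruined by a single violation. We therefore represent quantum mechanics by the computable gambling function

$$B(x,o\mid z^{t-1})=\pi_t(x)\Bigl[(1-2^{-t})\,Q_t(o\mid x)+\frac{2^{-t}}{|O_x|}\Bigr], \tag{8}$$

where $O_x$ is the set of outcome pairs for $x$.

The next theorem concerns an individual record and makes no assumption about how it was generated.

**Theorem 2.** Let $H$ be any oracle, and let $T$ be an $H$-computable admissible theory that is $H$-optimal on a given record of $\mathcal E$. Then the following statements are equivalent:

(1) The record contains finitely many violations.

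(2) The ratio $T(z^N)/B(z^N)$ is bounded away from zero and infinity.

(3) $B$ is $H$-optimal on the record.

(4) $B$ is optimal on the record.

The implication from (4) to (3) addresses Pednault's question. If quantum mechanics is a best computable theory of the record, it remains a best theory when the oracle is supplied, provided that some best $H$-computable theory is admissible.

*Proof.* For a history $h$ preceding round $t$, let $\varepsilon(h)$ be the probability that $T(\cdot\mid h)$ gives to a violation. Let $\Delta(h)$ be the variation distance between $T(\cdot\mid h)$ and $B(\cdot\mid h)$. By Theorem 1,

$$\Delta(h)\le320\,\varepsilon(h)+50\,t^{-2}+2^{-t}. \tag{9}$$

Let $v(z)$ be 1 if $z$ is a violation and 0 otherwise, and let $L_N=\sum_{t\le N}v(z_t)$. Writing $y^+=\max(y,0)$, define two $H$-computable gambling functions:

$$q_1(z\mid h)=\frac{2^{-v(z)}\,T(z\mid h)}{1-\varepsilon(h)/2},\qquad q_2(z\mid h)=\frac{T(z\mid h)+\bigl(T(z\mid h)-B(z\mid h)\bigr)^+}{1+\Delta(h)}.$$

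Since $T$ is $H$-optimal and $B$ is positive, $T(z^N)>0$ for all $N$. From the definition of $q_1$,

$$\frac{q_1(z^N)}{T(z^N)}\ge2^{-L_N}\exp\Bigl(\frac12\sum_{t\le N}\varepsilon(z^{t-1})\Bigr).$$

Combining this with Equation 9 gives

$$\sum_{t\le N}\Delta(z^{t-1})\le640\ln2\,\Bigl(L_N+\log_2\frac{q_1(z^N)}{T(z^N)}\Bigr)+84. \tag{10}$$

Assume (1). The ratio $q_1(z^N)/T(z^N)$ is bounded because $T$ is $H$-optimal. Equation 10 therefore shows that $\sum_t\Delta(z^{t-1})$ is finite. Put

$$a_t=\Bigl(1-\frac{B(z_t\mid z^{t-1})}{T(z_t\mid z^{t-1})}\Bigr)^+ .$$

The ratio

$$\frac{q_2(z^N)}{T(z^N)}=\prod_{t\le N}\frac{1+a_t}{1+\Delta(z^{t-1})}$$

is also bounded, so $\sum_ta_t$ is finite. Each $a_t$ is less than 1, since $B$ is positive. Hence

$$\frac{B(z^N)}{T(z^N)}\ge\prod_{t=1}^\infty(1-a_t)>0 .$$

The same ratio is bounded above because $T$ is $H$-optimal. This proves (2).

Statement (2) implies (3) by Definition 1, and (3) implies (4).

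Finally, suppose that there are infinitely many violations. Consider the computable gambler who, in round $t$, bets a fraction $1-2^{-t/2}$ of its capital according to $B$ and the rest according to $B$ conditioned on a violation. Since $B$ gives violations probability at most $2^{-t}$, this gambler's capital relative to $B$ is multiplied by at least $2^{t/2}$ at each violation. In every other round it is multiplied by $1-2^{-t/2}$. These latter factors have a positive infinite product, so the relative capital tends to infinity. Thus (4) implies (1). ∎

We now consider records generated by an admissible theory. The following result applies to each value of a hidden variable, and the oracle may encode that value.

**Theorem 3.** Suppose that the record of $\mathcal E$ is drawn according to an admissible theory $T$, not necessarily computable. Let $L_N$ be the number of violations in the first $N$ rounds.

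(1) For every fixed oracle $H$, with probability one, either there are infinitely many violations or $B$ is $H$-optimal on the record.

(2) Let $\ell\ge1$ and $\alpha>0$. Let $q$ be any gambling function satisfying $q(z\mid h)\le2^\ell B(z\mid h)$ for all $z$ and $h$. With probability at least $1-2^{1-\alpha}$,

$$\forall N\qquad\log_2\frac{q(z^N)}{B(z^N)}\le1300\,\ell\,(L_N+\alpha+1).$$

In both parts, the rival gamblers need not themselves be admissible.

*Proof.* We use the inequality of Ville [1939]: a nonnegative supermartingale starting at 1 ever reaches $2^\alpha$ with probability at most $2^{-\alpha}$. For any gambling function $q$, the ratio $q(z^N)/T(z^N)$ is such a supermartingale.

For (1), enlarge $H$ so that it also encodes the countably many conditional probabilities of $T$. There are countably many $H$-computable gambling functions, and the ratio of each to $T$ is almost surely bounded. Hence $T$ is almost surely $H$-optimal, and Theorem 2 applies.

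For (2), the function $z\mapsto(q(z\mid h)/B(z\mid h))^{1/\ell}$ takes values in $[0,2]$. By concavity, its mean under $B(\cdot\mid h)$ is at most 1. Its mean under $T(\cdot\mid h)$ is therefore at most $1+2\Delta(h)$. Consequently

$$\Bigl(\frac{q(z^N)}{B(z^N)}\Bigr)^{1/\ell}\exp\Bigl(-2\sum_{t\le N}\Delta(z^{t-1})\Bigr)$$

is a nonnegative supermartingale. With probability at least $1-2^{1-\alpha}$, both it and $q_1(z^N)/T(z^N)$ stay below $2^\alpha$. The derivation of Equation 10 requires only admissibility and $T(z^N)>0$, which holds almost surely. On this event, then,

$$\frac1\ell\log_2\frac{q(z^N)}{B(z^N)}\le\alpha+1280\,(L_N+\alpha)+243 .$$

This implies the stated bound. ∎

Perfect freedom of the settings can be relaxed. Suppose that Equation 3 holds with $\pi_t$ replaced by a history-dependent distribution $\pi_h$, where $\pi_t/\Gamma\le\pi_h\le\Gamma\pi_t$ for a constant $\Gamma$. Define $B'$ by making the same replacement in Equation 8. Equation 9 then becomes

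$$\Delta(h)\le320\,\Gamma^2\varepsilon(h)+\Gamma\,(50\,t^{-2}+2^{-t}).$$

The proof that (1) implies (2) in Theorem 2 goes through with $B'$ in place of $B$. Such a theory may profit from its knowledge of the settings, but on a record with finitely many violations it gains only a constant factor on the outcomes.

## 5. OUT-GAMBLING BOUNDED EXPERIMENTS

The number of possible outcomes in $\mathcal E$ grows without bound. This section shows that some such growth is needed unless the randomness per round tends to zero. Ramanathan *et al.* [2016] proved that no nonlocal extreme point of the no-signalling polytope is quantum. Here we need a quantitative decomposition that is uniform in the number of settings and in the dimension.

Consider any two-laboratory experiment with quantum boxes $Q_t$. Let $Q$ now denote the law of its record, which has independent rounds with distributions $\pi_t(x)Q_t(o\mid x)$. Measure the randomness of round $t$ by

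$$\kappa_t=\sum_x\pi_t(x)\Bigl(1-\sum_oQ_t(o\mid x)^2\Bigr).$$

**Theorem 4.** Suppose that every setting pair in every round has at most $M$ outcome pairs, and that $\kappa_t$ does not tend to zero. For every $\gamma>0$, there are a random hidden variable $\lambda$ and admissible theories $T_\lambda$ such that, when the record is drawn from $T_\lambda$:

(1) The law of the record, averaged over $\lambda$, is within variation distance $\gamma$ of $Q$.

(2) With probability one, $T_\lambda(z^N)/Q(z^N)\to\infty$.

Thus any test that the quantum record passes almost surely is passed with probability at least $1-\gamma$, although knowledge of $\lambda$ gives an unbounded advantage. Chained Bell tests on maximally entangled qubits have $M=4$ and $\kappa_t\ge1/2$. The theorem applies to them however quickly their lengths grow.

*Proof.* Choose $\kappa>0$ such that $\kappa_t\ge\kappa$ for infinitely many $t$. We first treat one such round and omit its index.

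Let $\psi$ be the shared state and $E_{x,o}$ the joint measurement projectors. The vectors

$$e_{x,o}=E_{x,o}\psi-Q(o\mid x)\,\psi$$

span a finite-dimensional real inner product space, and $\|e_{x,o}\|^2=Q(o\mid x)(1-Q(o\mid x))$. Let $g$ have independent uniform $\pm1$ coordinates in an orthonormal basis of this space, and put $\xi(o\mid x)=\langle g,e_{x,o}\rangle$.

For each $x$, the numbers $\xi(o\mid x)$ sum to zero. Each marginal of $\xi$ depends only on the corresponding setting, because the same is true of the vectors $e_{x,o}$. Entry by entry, we have

$$\mathbf E\,\xi=0,\qquad\mathbf E\,\xi^2=Q(1-Q),\qquad\mathbf E\,|\xi|\ge\sqrt{Q(1-Q)/3}\ge Q(1-Q). \tag{11}$$

The lower bound on $\mathbf E|\xi|$ follows from Hölder's inequality and $\mathbf E\xi^4\le3(\mathbf E\xi^2)^2$.

The array $D=Q+\delta\xi$ satisfies the normalization and no-signalling equations, but may have negative entries. Let $\nu_x=\sum_o(-D(o\mid x))^+$, and let $\nu(\delta)$ be its mean over $g$ and $x$. An entry with $Q=0$ has $\xi=0$. For any other entry,

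$$\sum_{i\ge1}4^i\,\bigl(2^{-i}|\xi|-Q\bigr)^+\le|\xi|\sum_{i\ge1:\;2^i<|\xi|/Q}2^i\le\frac{2\xi^2}Q .$$

By Equation 11, $\sum_{i\ge1}4^i\nu(2^{-i})\le2M$. For every positive integer $K$, some $\delta\in\{2^{-1},\ldots,2^{-K}\}$ therefore satisfies

$$\nu(\delta)\le2M\delta^2/K. \tag{12}$$

We turn $D$ into a box by a marginal correction of the kind used by Holenstein [2009]. Replace the joint array $D(\cdot\mid x)$, and separately each of its two marginals, by its normalized positive part. Each moves by at most $2\nu_x$ in $\ell_1$ norm. The corrected marginals still depend only on the local settings, and each is within $4\nu_x$ of the corresponding marginal of the corrected joint distribution. Using maximal couplings, alter first one outcome and then the other so that they have the corrected marginals. The result is a no-signalling box $P_g$ with

$$\|P_g(\cdot\mid x)-D(\cdot\mid x)\|_1\le(2+4+4)\,\nu_x=10\,\nu_x .$$

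Write $\pi P$ for the joint distribution of settings and outcomes under a box $P$. If $K\ge20M/\kappa$, Equations 11 and 12 give

$$\|\mathbf E_g\,\pi P_g-\pi Q\|_1\le\frac{20M\delta^2}K,\qquad\mathbf E_g\|\pi P_g-\pi Q\|_1\ge\delta\kappa-\frac{20M\delta^2}K\ge\frac{\delta\kappa}2. \tag{13}$$

Any two distributions $p,q$ satisfy $\sum\sqrt{pq}\le1-\|p-q\|_1^2/8$. Hence, by Jensen's inequality,

$$\mathbf E_g\sum_z\sqrt{\pi P_g(z)\,\pi Q(z)}\le1-\delta^2\kappa^2/32. \tag{14}$$

Now divide the rounds with $\kappa_t\ge\kappa$ into consecutive blocks. In block $i\ge1$, use

$$K_i=\bigl\lceil20\cdot2^iM/\min(\gamma,\kappa)\bigr\rceil,$$

and end the block as soon as its values $\delta_t^2$ sum to at least 1. Each block is finite because $\delta_t\ge2^{-K_i}$, and its sum is at most 2. Let $\lambda$ consist of independent choices of $g$ for these rounds. The theory $T_\lambda$ uses the resulting boxes $P_g$ in these rounds and $Q_t$ in all others.

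After averaging over $\lambda$, the rounds are independent. By Equation 13, the variation distance from $Q$ is at most $\sum_i20M/K_i\le\gamma$. This proves (1).

For (2), we follow Kakutani [1948]. Since $\sum_t\delta_t^2$ diverges, Equation 14 shows that the mean of $\sqrt{Q(z^N)/T_\lambda(z^N)}$, over both $\lambda$ and the record, tends to zero. The ratio $Q(z^N)/T_\lambda(z^N)$ is a nonnegative supermartingale, so it converges almost surely. By Fatou's lemma, its limit is zero. ∎

## 6. SUMMARY AND DISCUSSION

A Bell test has been constructed in which the average distance of any no-signalling strategy from quantum mechanics is bounded by a universal multiple of its violation probability, plus an exponentially small term. Running these tests in sequence converts an observable condition, the scarcity of violations, into a bound on the winnings of gamblers with arbitrary prior information. The passage from summable differences between forecasts to bounded ratios of capital is in the tradition of Kakutani [1948] and Vovk [1987]. Theorem 1 is what makes the differences summable.

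Pednault [1988] distinguished streams that can be predicted exactly, streams that have a best probabilistic theory, and streams on which every theory can be improved. An oracle can ordinarily move a stream from one class to another. Theorem 3 shows that, under our assumptions, a record of $\mathcal E$ with finitely many violations almost surely belongs to the second class relative to any oracle fixed in advance. The best theory is the same for each such oracle.

Three restrictions should be kept in view.

- **The physical assumptions are not derived from the data.** Theories that signal at the hidden level, such as Bohmian mechanics, are outside Definition 2. So are theories that determine the settings.
- **Hidden information must be fixed independently of the current settings.** No claim is made against an opponent who learns the settings and then queries a further device correlated with the laboratories. Colbeck and Renner [2011] allow such queries and treat prescribed measurements, while assuming the quantum statistics. The present theorems replace that assumption by an observable condition, for one specially designed experiment.
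- **The constant-factor conclusion requires that violations eventually stop.** For devices that continue to fail, Theorem 3(2) gives a bound in terms of the observed number of failures.

Within these restrictions, the randomness of the record is not caused by the requirement that theories be computable. Lifting that requirement improves on quantum mechanics by at most a constant factor.

## REFERENCES

[Alev and Lau, 2020] V.L. Alev and L.C. Lau. Improved analysis of higher order random walks and applications. *Proc. 52nd ACM Symposium on Theory of Computing* (2020).

[Barrett, Colbeck and Kent, 2012] J. Barrett, R. Colbeck, and A. Kent. Unconditionally secure device-independent quantum key distribution with only two devices. *Physical Review A*, Vol. 86, 062326 (2012).

[Barrett, Kent and Pironio, 2006] J. Barrett, A. Kent, and S. Pironio. Maximally nonlocal and monogamous quantum correlations. *Physical Review Letters*, Vol. 97, 170409 (2006).

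[Colbeck and Renner, 2011] R. Colbeck and R. Renner. No extension of quantum theory can have improved predictive power. *Nature Communications*, Vol. 2, 411 (2011).

[Del Santo and Gisin, 2026] F. Del Santo and N. Gisin. Quantum foundations beyond Bell's theorem: a topical review. arXiv:2610.37854 (2026).

[Dhara, de la Torre and Acín, 2014] C. Dhara, G. de la Torre, and A. Acín. Can observed randomness be certified to be fully intrinsic? *Physical Review Letters*, Vol. 112, 100402 (2014).

[Gleason, 1957] A.M. Gleason. Measures on the closed subspaces of a Hilbert space. *Journal of Mathematics and Mechanics*, Vol. 6, pp 885–893 (1957).

[Gottesman, 1997] D. Gottesman. *Stabilizer Codes and Quantum Error Correction.* Ph.D. Thesis, California Institute of Technology (1997).

[Heywood and Redhead, 1983] P. Heywood and M.L.G. Redhead. Nonlocality and the Kochen–Specker paradox. *Foundations of Physics*, Vol. 13, pp 481–499 (1983).

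[Holenstein, 2009] T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory of Computing*, Vol. 5, pp 141–172 (2009).

[Kakutani, 1948] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, Vol. 49, pp 214–224 (1948).

[Kaufman and Oppenheim, 2020] T. Kaufman and I. Oppenheim. High order random walks: beyond spectral gap. *Combinatorica*, Vol. 40, pp 245–281 (2020).

[Mermin, 1990] N.D. Mermin. Simple unified form for the major no-hidden-variables theorems. *Physical Review Letters*, Vol. 65, pp 3373–3376 (1990).

[Natarajan and Vidick, 2017] A. Natarajan and T. Vidick. A quantum linearity test for robustly verifying entanglement. *Proc. 49th ACM Symposium on Theory of Computing* (2017).

[Nomura, Yamagata and Fujiwara, 2026] T. Nomura, K. Yamagata, and A. Fujiwara. A game-theoretic probability approach to loopholes in CHSH experiments. arXiv:2601.09339 (2026).

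[Pednault, 1988] E.P.D. Pednault. Inferring probabilistic theories from data. *Proc. AAAI-88* (1988).

[Peres, 1990] A. Peres. Incompatible results of quantum measurements. *Physics Letters A*, Vol. 151, pp 107–108 (1990).

[Pironio *et al.*, 2010] S. Pironio *et al.* Random numbers certified by Bell's theorem. *Nature*, Vol. 464, pp 1021–1024 (2010).

[Ramanathan *et al.*, 2016] R. Ramanathan, J. Tuziemski, M. Horodecki, and P. Horodecki. No quantum realization of extremal no-signaling boxes. *Physical Review Letters*, Vol. 117, 050401 (2016).

[Ville, 1939] J. Ville. *Étude Critique de la Notion de Collectif* (Gauthier-Villars, Paris, 1939).

[Vovk, 1987] V.G. Vovk. On a randomness criterion. *Soviet Mathematics Doklady*, Vol. 35, pp 656–660 (1987).
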